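# On the Saturation Thresholds of Accelerated Gradient Methods in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, a spectral algorithm with qualification $\tau$ saturates when the source exponent $s$ exceeds $2\tau$. For inner product kernels on the sphere with $n\asymp d^\gamma$, Lu, Zhang, Li and Lin showed that analytic monotone filters already saturate when $s>\tau$. We ask whether the same holds for Nesterov's method and the $\nu$-method, whose filters have finite qualification but oscillate. It does not: at certain rare stopping times, the leading eigenvalues of the kernel lie simultaneously near zeros of the remainder function. For every kernel with positive coefficients, these times make Nesterov's method minimax optimal for $s\le\min\{2\tau,\tau+1\}$. For almost every kernel, along dimensions of density one, we determine the exact rate exponents of both optimally stopped methods by solving a problem of simultaneous Diophantine approximation. The resulting saturation thresholds are $\tau+1/2$ for the $\nu$-method and $\inf_{m\ge1}\frac{2\tau m^2+2m+1}{m(m+1)}$ for Nesterov's method. The latter equals the fixed-dimensional value $2\tau$ exactly when $\tau\le1$.

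## 1 Introduction

Suppose that we estimate a regression function $f_\star$ from $n$ independent samples, and that $f_\star$ lies in the interpolation space $[\mathcal H]^s$ of a reproducing kernel Hilbert space $\mathcal H$. A spectral algorithm applies a filter $\varphi_\lambda$ to the empirical covariance operator. Its bias is governed by the remainder $\psi_\lambda(z)=1-z\varphi_\lambda(z)$. Its *qualification* is the largest $\tau$ such that $|\psi_\lambda(z)|\lesssim(\lambda/z)^\tau$.

In fixed dimension, such an algorithm attains the minimax rate for $s\le2\tau$. Beyond this point it saturates, as was proved for kernel ridge regression (KRR) by Li et al. (2023) and for analytic filters by Li et al. (2024). In large dimensions, where $n\asymp d^\gamma$, saturation begins earlier. Zhang et al. (2024) found the threshold $s=1$ for KRR, and Lu et al. (2024a) found the threshold $s=\tau$ for analytic filters.

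These lower bounds assume that $\psi_\lambda$ is positive and decreasing. The assumption excludes Nesterov's accelerated gradient method and Brakhage's $\nu$-method. Both have finite qualification, but their remainders oscillate, and they are usually analyzed through the envelope $(\lambda/z)^\tau$. This leads to our question:

> *Does early saturation also affect accelerated gradient methods, and where are their thresholds?*

In large dimensions, the bias responsible for early saturation comes from finitely many eigenvalues $\mu_k\asymp d^{-k}$. As the iteration proceeds, the remainder at $\mu_k$ oscillates with frequency of order $d^{-k/2}$. We call a stopping time *resonant* if these oscillations are all close to zero together. The optimal rate depends on how accurate a resonance occurs before the variance becomes too large.

### 1.1 Related work

**Saturation in large dimensions.** The closest work is Lu et al. (2024a), whose model we adopt. Lu et al. (2024b) determined the exact asymptotic minimax risk, and Zhou et al. (2026) extended the results for KRR to product kernels. Lu et al. (2026) obtained the order of the risk at all polynomial scales of regularization, again for monotone analytic filters. For linear regression, Kim et al. (2026) give risk bounds for general filters and dominance results among monotone ones, and Cheng (2026) gives deterministic approximations to the risk of spectral filters.

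**Accelerated methods.** Brakhage (1987) and Kindermann (2021) expressed the remainders of the two methods through Gegenbauer polynomials and bounded their envelopes. Pagliana and Rosasco (2019) proved upper bounds for both methods in learning theory. Sheng and Ali (2022) studied the oscillating risk of accelerated gradient flow. Placing roots of a polynomial at eigenvalue clusters is a classical idea in the analysis of conjugate gradients (Axelsson and Lindskog, 1986). In our problem the polynomials are prescribed, and only their degree can be chosen. We know of no earlier result in which this choice improves a statistical rate beyond the envelope bound.

**Diophantine tools.** We use moments of Dirichlet polynomials to bound a variance in a metric problem, an idea also used by Aistleitner et al. (2021). Our Lemma C.2 is related to the fourth moment of the Hurwitz zeta function, for which Heap and Sahay (2024) prove sharper bounds under a Diophantine condition on the shift.

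### 1.2 Our contributions

**Theorem 1.1 (informal version of Theorem 3.2).** *Let $\tau>1/2$. For almost every inner product kernel, the optimally stopped method attains the minimax exponent for all $\gamma$ if and only if $s\le s^\star(\tau)$, where*
$$
s^\star(\tau)=\begin{cases}\tau+\frac12&\text{for the }\nu\text{-method},\\[2pt] \displaystyle\inf_{m=1,2,\dots}\frac{2\tau m^2+2m+1}{m(m+1)}&\text{for Nesterov's method}.\end{cases}\tag{1}
$$

In more detail:

1. Theorem 3.1 holds for every kernel satisfying Assumption 1, including the Gaussian kernel. For $\tau<s\le2\tau$, it shows that Nesterov's method is polynomially faster than the monotone filters of the same qualification whenever those saturate.
2. Theorem 4.4 gives the exact exponent for all $s>\tau$ and $\gamma>0$, for almost every kernel. Proposition 4.5 shows that "almost every" cannot be replaced by "every" in a lower bound valid for all large $d$.
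3. Theorem 4.1 gives the risk up to constants, simultaneously along the regularization path, without monotonicity or analyticity of the filter.

## 2 Preliminaries

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, with $y_i=f_\star(x_i)+\epsilon_i$. The inputs $X=(x_1,\dots,x_n)$ are uniform on $\mathbb S^d$. The noise has conditional mean zero and conditional variance $\sigma^2>0$. We take $n\asymp d^\gamma$ with $\gamma>0$ fixed, and $d$ sufficiently large.

### 2.1 Nesterov's method and the $\nu$-method

For a kernel $K$, let $T$ be its integral operator, and put
$$T_Xf=\frac1n\sum_if(x_i)K(x_i,\cdot),\qquad \hat g=\frac1n\sum_iy_iK(x_i,\cdot).$$
A spectral algorithm returns $\varphi_\lambda(T_X)\hat g$. Fix $\tau>1/2$ and a step size $\eta>0$. Let $G_m=C_m^{(2\tau)}/C_m^{(2\tau)}(1)$ be the normalized Gegenbauer polynomial.

**Nesterov's method** starts from $\hat f_0=0$ and $\hat f_1=\eta\hat g$, and iterates
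$$
\tilde f_t=\hat f_t+\frac{t-1}{t+4\tau-1}(\hat f_t-\hat f_{t-1}),\qquad \hat f_{t+1}=\tilde f_t+\eta(\hat g-T_X\tilde f_t).
$$
The usual momentum $(t-1)/(t+2)$ corresponds to $\tau=3/4$. By Kindermann (2021, Theorem 1), the remainder after $t$ steps is
$$\psi_t(z)=(1-\eta z)^{(t+1)/2}\,G_{t-1}\big(\sqrt{1-\eta z}\big).$$

**The $\nu$-method** with $\nu=\tau$ (Brakhage, 1987) is the heavy-ball iteration whose remainder is
$$\psi_t(z)=G_{2t}\big(\sqrt{1-\eta z}\big).$$

Both methods have qualification $\tau$, with $\lambda=t^{-2}$. We study the conditional excess risk
$$\mathcal E_t=\mathbb E\big(\|\hat f_t-f_\star\|_{L^2}^2\mid X\big).$$

### 2.2 Assumptions

**Assumption 1.** $K(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(y)=\sum_{j\ge0}a_jy^j$ does not depend on $d$, all $a_j>0$, and $\kappa^2:=\Phi(1)<1/\eta$.

The spherical harmonics of degree $k$ form an eigenspace of $T$. We denote its eigenvalue by $\mu_k$ and its dimension by $N(d,k)$. Let $f_k$ be the projection of $f_\star$ onto it.

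**Assumption 2 (source condition).** There are constants $R,c_0>0$ such that $\|f_\star\|^2_{[\mathcal H]^s}=\sum_k\mu_k^{-s}\|f_k\|_{L^2}^2\le R^2$, and $\mu_k^{-s}\|f_k\|_{L^2}^2\ge c_0$ for $k\le\lfloor\gamma\rfloor+1$.

To define *almost every kernel*, fix any $\Phi$ satisfying Assumption 1 and any $\varepsilon_0\in(0,1)$. Put
$$\Phi_\zeta(y)=\sum_j\zeta_ja_jy^j,$$
where the $\zeta_j$ are independent and uniform on $[1-\varepsilon_0,1]$. The sequence $\zeta$ is drawn once and is used in all dimensions.

*Notation.* Constants in $\lesssim$ and $\asymp$ never depend on $d$, $t$ or $\lambda$. The symbols $O_{\mathbb P},\Omega_{\mathbb P},\Theta_{\mathbb P},o_{\mathbb P}$ refer to the randomness of $X$, with the kernel fixed. We write $p=\lfloor\gamma/(s+1)\rfloor$.

### 2.3 Review of the previous results

**Proposition 2.1 (Lu et al., 2024a, Theorems 3.1, 3.3 and 4.2).** *Up to logarithmic factors, the minimax rate is $d^{-\rho_{\rm mm}}$, where*
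$$\rho_{\rm mm}=\min\{\gamma-p,\ s(p+1)\}.$$
*If $1\le\tau<s\le2\tau$, an optimally tuned monotone analytic filter with qualification $\tau$, in the sense of their Definition C.1, has the exponent*
$$\min\Big\{\gamma-p,\ \frac{\tau(\gamma-p+1)+ps}{\tau+1},\ s(p+1)\Big\}.\tag{2}$$

## 3 Main results

### 3.1 A faster rate for every kernel

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. There is a stopping time $t$, independent of the data, with the following properties.*

*(i) If $0<s\le\tau$, then $\mathcal E_t=O_{\mathbb P}(d^{-\rho_{\rm mm}})$ for either method.*

*(ii) If $\tau<s\le2\tau$, then Nesterov's method satisfies $\mathcal E_t=O_{\mathbb P}(d^{-\rho_1})$, where*
$$\rho_1=\min\Big\{\gamma-p,\ \frac{\tau(\gamma-p+1)+ps+1}{\tau+1},\ s(p+1)\Big\}.$$
*If also $s\le\tau+1$, then $\rho_1=\rho_{\rm mm}$ for every $\gamma$.*

The middle term exceeds that of (2) by $1/(\tau+1)$. For example, Nesterov's method with $\tau=1$ has the same qualification as KRR, but it is minimax optimal on the whole range $1<s\le2$.

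### 3.2 The saturation thresholds

**Theorem 3.2.** *Fix either method and define $s^\star(\tau)$ by (1). For almost every $\zeta$, there is a set $\mathcal D\subset\mathbb N$ of density one such that the following holds for the kernel $\Phi_\zeta$, under Assumption 2, as $d\to\infty$ in $\mathcal D$.*

*(i) If $\tau<s\le s^\star(\tau)$, then $\inf_{t\ge1}\mathcal E_t=d^{-\rho_{\rm mm}+o_{\mathbb P}(1)}$ for every $\gamma>0$.*

*(ii) If $s>s^\star(\tau)$, then there are $c>0$ and an interval of values of $\gamma$ on which $\inf_{t\ge1}\mathcal E_t=\Omega_{\mathbb P}(d^{-\rho_{\rm mm}+c})$.*

For Nesterov's method, $s^\star(\tau)=2\tau$ when $\tau\le1$. When $\tau>1$, the infimum in (1) is attained at $m=\lceil1/(\tau-1)\rceil$ and is less than $2\tau$. Thus $s^\star$ is piecewise linear with a corner at each point $1+1/m$, and it equals $\tau+3/2$ for $\tau\ge2$.

| Qualification $\tau$ | $3/4$ | $1$ | $3/2$ | $2$ | $4$ |
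|---|---|---|---|---|---|
| Monotone filters (Lu et al., 2024a) | not covered | $1$ | $3/2$ | $2$ | $4$ |
| $\nu$-method | $5/4$ | $3/2$ | $2$ | $5/2$ | $9/2$ |
| Nesterov's method | $3/2$ | $2$ | $17/6$ | $7/2$ | $11/2$ |
| Fixed-dimensional value $2\tau$ | $3/2$ | $2$ | $3$ | $4$ | $8$ |

## 4 Exact convergence rates of accelerated methods

Sampling spreads each eigenvalue $\mu_k$ into a cluster, which could destroy a resonance. The first theorem shows that this effect is at most of the order of the variance. For $d^{-q-1}<\lambda\le d^{-q}$, with $q\ge0$ an integer, put
$$B(\lambda)=\sum_k\psi_\lambda(\mu_k)^2\|f_k\|_{L^2}^2,\qquad V(\lambda)=\frac{d^q+\lambda^{-2}d^{-q-1}}n.$$

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and fix $\gamma'\in(0,\gamma)$. Consider filters indexed by a subset of $(0,1]$ such that, on $[0,\kappa^2]$,*
$$C_0^{-1}\le(z+\lambda)\varphi_\lambda(z)\le C_0,\qquad(z+\lambda)|\psi_\lambda'(z)|\le C_0.\tag{3}$$
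*Then the conditional excess risk is $\Theta_{\mathbb P}(B(\lambda)+V(\lambda))$ simultaneously for all $\lambda\ge d^{-\gamma'}$. It is $\Omega_{\mathbb P}(V(d^{-\gamma'}))$ simultaneously for all $\lambda<d^{-\gamma'}$.*

To treat the two methods together, write
$$\psi_t(z)=D_t(z)\,G_m(\cos\omega(z)),\qquad\omega(z)=\arcsin\sqrt{\eta z},\qquad M_t=m+2\tau.$$
For Nesterov's method, $m=t-1$ and $D_t(z)=(1-\eta z)^{(t+1)/2}$. For the $\nu$-method, $m=2t$ and $D_t=1$. Let $Z$ be the set of positive zeros of the Bessel function $J_\alpha$, where $\alpha=2\tau-1/2$. The gaps of $Z$ are bounded above and below.

**Lemma 4.2.** *Both methods satisfy (3) with $\lambda=t^{-2}$. Moreover, there is $t_0$ such that for $t\ge t_0$ and $z\in[0,\kappa^2]$,*
$$|\psi_t(z)|\asymp D_t(z)\,(1+M_t\omega(z))^{-2\tau}\operatorname{dist}(M_t\omega(z),Z_t),\tag{4}$$
*where $Z_t$ is obtained by moving each point of $Z$ by $O(1/t)$ and does not depend on the kernel.*

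Define
$$\omega_k=\omega(\mu_k)\asymp d^{-k/2},\qquad\delta_{t,k}=\operatorname{dist}(M_t\omega_k,Z_t),\qquad\mathcal R_t=B(t^{-2})+V(t^{-2}).$$
Suppose that $t\asymp d^{\ell/2}$, where $\ell\in(0,\gamma)$ is not an integer, and let $q=\lfloor\ell\rfloor$. For Nesterov's method, $D_t(\mu_k)\to1$ if $2k>\ell$, and $D_t(\mu_k)$ decays faster than any power of $d$ if $2k<\ell$. We therefore define the *active degrees*
$$A_q=\{k:q/2<k\le q\}\ \ \text{(Nesterov)},\qquad A_q=\{0,\dots,q\}\ \ (\nu\text{-method}).$$
Theorem 4.1 and Lemma 4.2 give $\mathcal E_t=\Theta_{\mathbb P}(\mathcal R_t)$, with
$$\mathcal R_t\asymp\sum_{k\in A_q}d^{-sk-2\tau(\ell-k)}\delta_{t,k}^2+d^{-s(q+1)}+d^{q-\gamma}+d^{2\ell-q-1-\gamma}.\tag{5}$$
A risk of order $d^{-\rho}$ thus requires $\delta_{t,k}\lesssim d^{-h_k/2}$, where
$$h_k=h_k(\ell,\rho)=\big(\rho-sk-2\tau(\ell-k)\big)_+.$$

**Definition 4.3.** A pair $(\ell,\rho)$, with $\ell\in(0,\gamma)\setminus\mathbb Z$ and $q=\lfloor\ell\rfloor$, is *admissible* if:

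- **(A1)** $\rho\le\min\{s(q+1),\ \gamma-q,\ \gamma+q+1-2\ell\}$;
- **(A2)** $\sum_{k\in A_q}h_k\le\ell$;
- **(A3)** every nonempty $J\subset A_q$ contains an $a$ with $\sum_{k\in J\setminus\{a\}}h_k\le\ell-a$.

Let $\rho^\star$ be the supremum of $\rho$ over admissible pairs.

Condition (A2) says that there are enough integer times to meet all the requirements. Condition (A3) says that degree $a$ passes through enough zeros to meet the other requirements in $J$. The best choice of $a$ is always a maximizer of $h_a-a$.

**Theorem 4.4.** *Fix either method. For almost every $\zeta$, there is a set $\mathcal D\subset\mathbb N$ of density one such that, for all $s>\tau$ and $\gamma>0$, under Assumption 2 for the kernel $\Phi_\zeta$,*
$$\inf_{t\ge1}\mathcal E_t=d^{-\rho^\star+o_{\mathbb P}(1)}\qquad\text{as }d\to\infty\text{ in }\mathcal D.$$

**Example.** Let $\tau=1$, $s=2$ and $\gamma=5$, so that $\rho_{\rm mm}=4$. The exponent is $7/2$ for KRR, $35/9$ for the $\nu$-method, and $4$ for Nesterov's method. For $\tau=1$, $s=3$ and $\gamma=7$, Nesterov's method also saturates: $\rho^\star=29/5<6=\rho_{\rm mm}$.

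**Resonant times are rare.** Let $s>\tau$, $p\ge1$, $\gamma=p(s+1)+s$ and $\ell=p+1/2$. By (5), the minimax rate requires $\delta_{t,p}\lesssim d^{-(s-\tau)/2}$. This holds for a vanishing fraction of the times in $[d^{\ell/2},2d^{\ell/2}]$. The good times are nevertheless determined by the kernel, and can be found without the data.

**Exceptional kernels exist.** The topologically typical kernel escapes saturation along a subsequence.

**Proposition 4.5.** *Fix either method. There is a dense $G_\delta$ set of $\zeta\in[1-\varepsilon_0,1]^{\mathbb N}$ with the following property. For every $s>\tau$ and $\gamma>0$, under Assumption 2, $\inf_t\mathcal E_t=O_{\mathbb P}(d^{-\rho_{\rm mm}})$ along an infinite sequence of dimensions.*

## 5 Conclusion

In large dimensions, the qualification of an algorithm does not determine its saturation threshold. Monotone filters, the $\nu$-method and Nesterov's method have three different thresholds at the same qualification. With the usual momentum, Nesterov's method has no early saturation.

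The exact exponents hold up to factors $d^{o(1)}$, for a fixed step size, and for almost every kernel. For a prescribed kernel such as the Gaussian kernel, Theorem 3.1 and formula (5) apply, but we do not determine the optimal exponent in all remaining cases. That would require arithmetic information about its particular eigenvalues.

## Appendix A. Proof of Theorem 4.1

**Lemma A.1.** *For fixed $q$ and $s>0$,*
$$\mu_q\asymp d^{-q},\qquad\max_{k>q}\mu_k\lesssim d^{-q-1},\qquad\sum_{k>q}\mu_k^s\lesssim d^{-s(q+1)}.$$
*For $\Phi_\zeta$, these bounds are uniform in $\zeta$. With the other coordinates fixed, the map $(\zeta_k)_{k\le q}\mapsto(d^k\mu_k)_{k\le q}$ is affine, and its linear part and the inverse of that part are bounded uniformly in $d$.*

*Proof.* We have $\sum_k\mu_kN(d,k)=\kappa^2$ and $N(d,k)\ge\binom{d+k-1}k$. For $k>q$,
$$\binom{d+k-1}k\Big/\binom{d+q}{q+1}=\prod_{j=q+2}^k\Big(1+\frac{d-1}j\Big).$$
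This ratio increases with $d$, and it is of order $k^{d_0-1}$ at any fixed $d=d_0$. Choosing $(d_0-1)s>1$ proves the upper bounds.

By the Funk–Hecke formula, $\mu_k=\sum_{j\ge k}\zeta_ja_jc_{j,k}$, where $0\le c_{j,k}\le1/N(d,k)$ and $c_{k,k}=k!/\prod_{i<k}(d+1+2i)$. This gives the lower bound. It also shows that the linear part is triangular, with bounded entries and diagonal bounded away from zero. ∎

We use the following result of Rudi et al. (2013, Lemma 3.6). If $9\kappa^2n^{-1}\ln(n/\delta)\le\lambda\le\|T\|$, then $T+\lambda\preceq2(T_X+\lambda)$ on $\mathcal H$ with probability at least $1-\delta$. Applying it at $\lambda=d^{-\gamma'}$ shows that, with probability tending to one,
$$\|T^{1/2}(T_X+\lambda)^{-1/2}\|^2\le2\quad\text{for all }\lambda\ge d^{-\gamma'}.\tag{6}$$
The risk equals $\mathbf{Bias}^2+\mathbf{Var}$. Each $O_{\mathbb P}$ bound below involves finitely many random variables that do not depend on $\lambda$, so it holds simultaneously in $\lambda$.

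### A.1 Variance term

Let $Y_{k,j}$ be orthonormal spherical harmonics. Define the $n\times n$ matrices
$$\mathbf Q_k=\frac1n\Big(\sum_jY_{k,j}(x_a)Y_{k,j}(x_b)\Big)_{a,b},\qquad\mathbf K=\sum_k\mu_k\mathbf Q_k=\frac1nK(X,X).$$
Then $\mathbf Q_k\succeq0$, $\operatorname{tr}\mathbf Q_k=N(d,k)$, and
$$\mathbf{Var}=\frac{\sigma^2}n\operatorname{tr}\sum_k\mu_k^2\,\varphi_\lambda(\mathbf K)\mathbf Q_k\varphi_\lambda(\mathbf K).$$

For the upper bound, let $\lambda\ge d^{-\gamma'}$. The matrix under the trace has norm $\|T^{1/2}\varphi_\lambda(T_X)T_X^{1/2}\|^2\lesssim1$, by (3) and (6). Its part with $k\le q$ has rank $O(d^q)$, and hence trace $O(d^q)$. The remaining trace is at most $C_0^2\lambda^{-2}\sum_{k>q}\mu_k^2N(d,k)\lesssim\lambda^{-2}d^{-q-1}$. Thus $\mathbf{Var}=O_{\mathbb P}(V(\lambda))$.

For the lower bound, put $\bar z_k=\operatorname{tr}(\mathbf Q_k\mathbf K)/N(d,k)\ge0$. Separating diagonal and off-diagonal entries gives $\mathbb E\bar z_k\le\mu_k+\kappa^2/n$. By (3) and Jensen's inequality, for every $\lambda$ and $k$,
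$$\mathbf{Var}\gtrsim\frac{\mu_k^2}n\operatorname{tr}\big(\mathbf Q_k(\mathbf K+\lambda)^{-2}\big)\ge\frac{\mu_k^2N(d,k)}{n(\lambda+\bar z_k)^2}.$$
For $\lambda\ge d^{-\gamma'}$, the choices $k=q$ and $k=q+1$ give $\mathbf{Var}=\Omega_{\mathbb P}(V(\lambda))$ by Markov's inequality. The right side decreases in $\lambda$, which also proves the last assertion of the theorem.

### A.2 Bias term

Let $\lambda\ge d^{-\gamma'}$, and let $F_k(z)=(\psi_\lambda(z)-\psi_\lambda(\mu_k))/(z-\mu_k)$. Then
$$|F_k(z)|\lesssim(z+\mu_k+\lambda)^{-1}.$$
If $|z-\mu_k|\ge(z+\mu_k+\lambda)/4$, this follows from the boundedness of $\psi_\lambda$. Otherwise $\min\{z,\mu_k\}+\lambda\gtrsim z+\mu_k+\lambda$, and it follows from the derivative bound in (3).

Put $e_k=(T_X-T)f_k$, so that $\mathbb E\|e_k\|_{\mathcal H}^2\le\kappa^2\|f_k\|_{L^2}^2/n$. Since $Tf_k=\mu_kf_k$,
$$\psi_\lambda(T_X)f_k-\psi_\lambda(\mu_k)f_k=F_k(T_X)e_k.$$
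By (6), the $L^2$ norm of the right side is $O((\mu_k+\lambda)^{-1/2}\|e_k\|_{\mathcal H})$.

Cauchy–Schwarz and Lemma A.1 give $\sum_{k>q}\|f_k\|_{L^2}\lesssim d^{-s(q+1)/2}$. In particular, $\sum_kf_k$ converges absolutely at the sample points almost surely, and we may sum over $k$. We obtain
$$\big(\mathbf{Bias}-B(\lambda)^{1/2}\big)^2\lesssim\Big(d^{q/2}\sum_{k\le q}\|e_k\|_{\mathcal H}+\lambda^{-1/2}\sum_{k>q}\|e_k\|_{\mathcal H}\Big)^2=O_{\mathbb P}\Big(\frac{d^q}n+\frac{d^{-s(q+1)}}{n\lambda}\Big).$$

If $\mu_{q+1}\le\lambda/(2C_0)$, then $\psi_\lambda(\mu_{q+1})\ge1/2$. In this case the last term is $o(B(\lambda))$ uniformly in $\lambda$, by Assumption 2. Otherwise $1/(n\lambda)\lesssim V(\lambda)$. The error is therefore $O_{\mathbb P}(V)+o_{\mathbb P}(B)$. Together with $\mathbf{Var}=\Theta_{\mathbb P}(V)$, this proves the theorem. ∎

## Appendix B. Proofs of Lemma 4.2 and Theorem 3.1

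### B.1 Proof of Lemma 4.2

Put $M=M_t$, $u=M\omega$ and $L=m(m+4\tau)$. Hilb's formula (Szegő, 1975, Theorem 8.21.12) states that, for fixed $c>0$ and uniformly in $c/M\le\omega\le3\pi/4$,
$$G_m(\cos\omega)=2^\alpha\Gamma(\alpha+1)(M\sin\omega)^{-2\tau}\big[\sqrt u\,J_\alpha(u)+O(1/M)\big].$$
We also have $G_m'=\frac L{4\tau+1}\tilde G_{m-1}$, where $\tilde G$ is the normalized Gegenbauer polynomial with parameter $2\tau+1$. Hilb's formula for $\tilde G_{m-1}$ has the same $M$, and gives
$$\frac{d}{du}G_m(\cos(u/M))=-\Theta(u^{-2\tau})\big[\sqrt u\,J_{\alpha+1}(u)+O(1/M)\big].$$
Normalized Gegenbauer polynomials are bounded by one. The derivative identity therefore shows that $G_m(\cos\omega)$ and $\tilde G_{m-1}(\cos\omega)$ are at least $1/2$ for $u\le c$, if $c$ is small.

The zeros of $J_\alpha$ are simple. Moreover, $\sqrt uJ_\alpha(u)$ and $\sqrt uJ_{\alpha+1}(u)$ are asymptotically the cosine and sine of the same angle, times $\sqrt{2/\pi}$. Hence $\sqrt u|J_{\alpha+1}(u)|\asymp1$ within a small fixed distance of $Z$, and $\sqrt u|J_\alpha(u)|\asymp1$ on the rest of $[c,\infty)$.

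For large $M$, it follows that $G_m(\cos(u/M))$ has exactly one zero near each point of $Z\cap(0,2\pi M/3]$. That zero is at distance $O(1/M)$ from the point, and the derivative has modulus of order $u^{-2\tau}$ throughout the neighborhood. Moving these points of $Z$ to the corresponding zeros defines $Z_t$ and proves (4).

The same estimates give
$$|\psi_t'(z)|\lesssim t(1-\eta z)^{(t-1)/2}+t^2(1+u)^{-2\tau-1}\lesssim(z+t^{-2})^{-1}.$$
Together with $\psi_t(0)=1$ and $|\psi_t|\le1$, this proves both upper bounds in (3).

For the lower bound, the case $m=0$ is immediate. For $m\ge1$, the function $g(\omega)=G_m(\cos\omega)$ solves $g''+4\tau\cot\omega\,g'+Lg=0$. Thus $E=g^2+g'^2/L$ satisfies $E(0)=1$ and $E'=-8\tau\cot\omega\,g'^2/L\le0$ on $(0,\pi/2]$. For $u\le c$ we have $|g'|\asymp m^2\omega$, and so $-E'\asymp m^2\omega$. Consequently,
$$1-\psi_t(z)\ge1-\sqrt E\gtrsim\min\{1,t^2z\}.\qquad∎$$

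### B.2 Proof of Theorem 3.1

Put $\Delta=\gamma-p(s+1)\in[0,s+1)$, so that $\rho_{\rm mm}=ps+\min\{\Delta,s\}$. We use (5) with $\ell=p+\theta$ and $0<\theta<1$. Since $s\le2\tau$, every coefficient in the sum in (5) is at most $d^{-ps-2\tau\theta}$.

(i) Take $\theta=\min\{\Delta,s\}/(2\tau)$ if $\Delta>0$, and $\theta=\min\{s,1\}/2$ if $\Delta=0$. Then $\ell<\gamma$ and $\theta\le1/2$. The claim follows from $\delta_{t,k}\lesssim1$.

(ii) If $p=0$, then $A_0$ is empty, and $\theta=\min\{\gamma,1\}/2$ gives the minimax rate. Let $p\ge1$ and take $\theta=(\gamma-p-\rho_1+1)/2$. Since $\gamma-p-1<\rho_1\le\gamma-p$, we have $\theta\in[1/2,1)$. Also $\gamma-\ell\ge\rho_1-1/2>0$.

We use the classical nested interval argument for lacunary frequencies. Let $I_{p+1}=[d^{\ell/2},2d^{\ell/2}]$, and let $C>2$ be a large constant. For $k=p,\dots,1$, choose an interval $I_k\subset I_{k+1}$ of length $Cd^{(k-1)/2}$, centered at a point of $Z/\omega_k$. This is possible because $\omega_k|I_{k+1}|\gtrsim C$, so that the middle third of $I_{k+1}$ contains such a point.

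The interval $I_1$ contains some $M_t$. For this $t$ and all $1\le k\le p$,
$$\delta_{t,k}\lesssim\omega_k|I_k|+1/t\lesssim d^{-1/2}.$$
As $0\notin A_p$, formula (5) gives $\mathcal R_t\lesssim d^{-ps-2\tau\theta-1}+d^{-\rho_1}$. The middle term in the definition of $\rho_1$ ensures that $ps+2\tau\theta+1\ge\rho_1$.

Finally, that middle term equals $ps+1+\tau\Delta/(\tau+1)$. This is at least $ps+\min\{\Delta,s\}$ when $s\le\tau+1$. ∎

## Appendix C. Existence and non-existence of resonant times

**Proposition C.1.** *Fix a non-integer $\ell>0$ such that $A=A_{\lfloor\ell\rfloor}$ is nonempty, and fix any numbers $h_k\ge0$, $k\in A$. There is $c>0$ such that the following holds with probability $1-O(d^{-c})$ over $\zeta$.*

*(a) If (A2) and (A3) hold with strict inequalities, then some $t\asymp d^{\ell/2}$ satisfies $\delta_{t,k}\lesssim d^{-h_k/2}$ for all $k\in A$.*

*(b) If (A2) or (A3) fails, then no $t\in[t_0,d^{\ell/2}]$ satisfies $\delta_{t,k}\le d^{-h_k/2}$ for all $k\in A$ with $h_k>0$.*

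The required precision can be finer than the distance from $Z$ to an arithmetic progression, so we cannot replace $Z$ by a lattice. We work on a logarithmic scale instead.

### C.1 A fourth moment bound

Call a sequence $(z_j)$ *almost arithmetic* if, for some real $\phi$ and $c_1$,
$$\ln z_j=\ln\beta_j+c_1\beta_j^{-2}+O(j^{-4}),\qquad\beta_j=j+\phi.$$
By McMahon's expansion, the $j$-th point of $Z$ is $\pi\beta_j-(4\alpha^2-1)/(8\pi\beta_j)+O(j^{-3})$, with $\phi=\alpha/2-1/4$. Hence $Z/\pi$ is almost arithmetic. We write $\hat w(\xi)=\int w(y)e^{-i\xi y}dy$.

**Lemma C.2.** *Let $(z_j)$ be almost arithmetic, let $w\in C_c^\infty(\mathbb R)$, and put*
$$S(\xi)=\sum_j\beta_j^{-1}w\big(\ln(\beta_j/U)\big)(z_j/U)^{-i\xi}-\hat w(\xi).$$
*For each $\varepsilon>0$, uniformly in large $U$ and in $W\ge1$,*
$$\int_{-W}^W|S(\xi)|^4d\xi\lesssim WU^{\varepsilon-2}.$$

*Proof.* **Case $W\ge U^2$.** The term $\hat w$ contributes $O(1)$, which is acceptable. For the sum, majorize the indicator of $[-W,W]$ by a Fejér kernel whose Fourier transform is $O(W)$ and is supported in $[-1/W,1/W]$. The integral is then $O(WU^{-4})$ times the number of quadruples $j_1,\dots,j_4\asymp U$ with
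$$\big|\ln\big(z_{j_1}z_{j_2}/(z_{j_3}z_{j_4})\big)\big|\le1/W.$$
Such a quadruple has $\beta_{j_1}\beta_{j_2}-\beta_{j_3}\beta_{j_4}=O(1)$. With $r=j_1+j_2-j_3-j_4$, this reads
$$(j_1-j_3)(j_2-j_3)+r\beta_{j_3}=O(1).$$
If the product vanishes, then $r=0$, and there are $O(U^2)$ solutions. Otherwise, each of the $O(U^2)$ pairs $(r,j_3)$ allows $O(1)$ values of the product, and each value has $O(U^\varepsilon)$ factorizations. This proves the bound.

**Case $1\le W\le U^2$.** Suppose first that $z_j=\beta_j$. Poisson summation gives
$$S(\xi)=\sum_{h\ne0}e^{2\pi ih\phi}I_h(\xi),\qquad I_h(\xi)=\int w(y)e^{-i\xi y-2\pi ihUe^y}dy.$$
Let $H=CW/U$ with $C$ large. For $|h|>H$ and $|\xi|\le W$, two integrations by parts give $I_h=O((hU)^{-2})$. These terms total $O(U^{-2})$.

For the other terms, let $\tilde w$ be the Fourier transform of $w(y)e^{-y/2}$. For $\operatorname{Re}a>0$,
$$\int w(y)e^{-i\xi y-ae^y}dy=\frac1{2\pi}\int\tilde w(\xi-x)\,\Gamma(\tfrac12-ix)\,a^{-1/2+ix}dx.$$
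Since $|\Gamma(\frac12-ix)|^2=\pi/\cosh\pi x$, we have $|\Gamma(\frac12-ix)a^{ix}|\le\sqrt{2\pi}$. Dominated convergence lets us take $a\to2\pi ihU$. Therefore
$$\Big|\sum_{0<\pm h\le H}e^{2\pi ih\phi}I_h(\xi)\Big|\le U^{-1/2}\int|\tilde w(\xi-x)|\,|Q_\pm(x)|\,dx,$$
where $Q_\pm(x)=\sum_{1\le h\le H}e^{\pm2\pi ih\phi}h^{-1/2+ix}$.

The mean value theorem of Montgomery and Vaughan (1974) states that $\int_I|\sum_{m\le L}b_mm^{ix}|^2dx\lesssim(|I|+L)\sum|b_m|^2$ for every interval $I$. Apply it to $Q_\pm^2$ and use the divisor bound. When $|I|=2W$, this gives
$$\int_I|Q_\pm|^4\lesssim(W+H^2)U^\varepsilon\lesssim WU^\varepsilon.$$
By Minkowski's inequality,
$$\|S\|_{L^4[-W,W]}\lesssim\|w\|_{C^2}(WU^{\varepsilon-2})^{1/4},\tag{7}$$
uniformly over $w$ supported in a fixed interval.

For general $z_j$, put $y_j=\ln(\beta_j/U)$. For $|\xi|\le U^2$,
$$(z_j/U)^{-i\xi}=e^{-i\xi y_j}\sum_{l\ge0}\frac{(-ic_1\xi/U^2)^l}{l!}e^{-2ly_j}+O(U^{-2}).$$
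Apply (7) to each $w_l(y)=w(y)e^{-2ly}$. The bounds are summable because $\|w_l\|_{C^2}\le C^{l+1}$. The additional main terms involving $\hat w_l$, $l\ge1$, total $O(U^{-2})$, because $|\xi\hat w_l(\xi)|\le C^{l+1}$. ∎

### C.2 Proof of Proposition C.1

Write $M_t=b_0(t+\phi_0)$ with $b_0\in\{1,2\}$. For $k\in A$, put
$$U_k=d^{(\ell-k)/2},\quad H_k=d^{h_k/2},\quad W_k=U_kH_k,\quad v_k=\ln(b_0d^{k/2}\omega_k/\pi).$$
By Lemma A.1, the vector $v=(v_k)_{k\in A}$ lies in a fixed box $[-L,L]^A$, and its density is bounded uniformly in $d$. It therefore suffices to bound the Lebesgue measure of the exceptional $v$ in this box.

**Proof of (a).** We treat the integrality of $t$ as one more constraint, with index $*$. Put $I=A\cup\{*\}$, $v_*=0$, $U_*=H_*=d^{\ell/2}$ and $W_*=d^\ell$. By (A2), $W_*$ is the largest of the $W_k$. Attach the sequence $z_j=j+\phi_0$ to $*$, and the sequence $Z/\pi$ to each $k\in A$.

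Choose nonnegative $w,\chi\in C_c^\infty$, with $w=1$ on $[-L-2,L+2]$, $\operatorname{supp}\chi\subset[-1,1]$ and $\int\chi=1$. Let $\chi_k(y)=W_k\chi(W_ky)$. Using the sequence attached to $k$, define
$$g_k(y)=\sum_j\beta_j^{-1}w\big(\ln(\beta_j/U_k)\big)\chi_k\big(y-\ln(z_j/U_k)\big),\qquad F(v)=\int\prod_{k\in I}g_k(y+v_k)\,dy.$$

*Step 1: positivity of $F$ gives a resonant time.* Suppose that all the factors are positive at $y$. The factor $g_*$ provides an integer $t\asymp U_*$ with $|y-\ln((t+\phi_0)/U_*)|\le1/W_*$. For each $k\in A$, the factor $g_k$ then provides $z\in Z$ with $z\asymp U_k$ and $|\ln(M_t\omega_k/z)|\le2/W_k$. Hence
$$\delta_{t,k}\lesssim1/H_k+1/t\lesssim1/H_k.$$

*Step 2: decomposition.* Write $g_k=w*\chi_k+r_k$. Then $\hat r_k(\xi)=\hat\chi(\xi/W_k)S_k(\xi)$, where $S_k$ is the function of Lemma C.2 with $U=U_k$. The points $\ln z_j$ in the sum are spaced by order $1/U_k$, so $\|g_k\|_\infty\lesssim H_k$ and $\|g_k\|_1\lesssim1$. It follows that $\|r_k\|_2^2\lesssim H_k$.

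Expand $F=\sum_{J\subset I}F_J$, where $F_J$ has the factor $r_k$ for $k\in J$ and the factor $w*\chi_k$ otherwise. On the box, $F_\emptyset\ge2$. By Chebyshev's inequality, it remains to prove $\|F_J\|_{L^2(\mathbb R^A)}^2\lesssim d^{-c}$ for nonempty $J$.

*Step 3: the bound on $F_J$.* Let $P_k$ be the squared modulus of the Fourier transform of the $k$-th factor. By Plancherel's theorem,
$$\|F_J\|_2^2=(2\pi)^{-|A|}\int_{\sum_{k\in I}\xi_k=0}\ \prod_{k\in I}P_k(\xi_k),$$
where any one coordinate may be eliminated.

Let $(U_k',H_k',W_k')$ equal $(U_k,H_k,W_k)$ for $k\in J$, and $(1,1,1)$ otherwise. For any fixed $\varepsilon,\Lambda>0$ and all $W\ge1$, Step 2 and Lemma C.2 give
$$\int P_k\lesssim H_k',\qquad\int_{-W}^WP_k^2\lesssim\frac{d^\varepsilon W}{U_k'^2},\qquad P_k(\xi)\lesssim(1+|\xi|/W_k')^{-\Lambda}.$$

Let $a\in J$ maximize $W_a$, let $b\in I\setminus\{a\}$ maximize $W_b'$, and eliminate $\xi_a$. By the third bound, the region where $|\xi_k|>d^\varepsilon W_k'$ for some $k\ne a$ contributes $O(d^{-1})$. Outside that region, both $|\xi_a|$ and $|\xi_b|$ are $O(d^\varepsilon W_b')$. Apply Cauchy–Schwarz in $\xi_b$ with the second bound, and then the first bound in the remaining variables. This gives
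$$\|F_J\|_2^2\lesssim d^{-1}+\frac{d^{2\varepsilon}W_b'}{U_aU_b'}\prod_{k\ne a,b}H_k'=d^{-1}+\frac{d^{2\varepsilon}}{U_a}\prod_{k\in J\setminus\{a\}}H_k.$$

If $*\in J$, then $a=*$, and strict (A2) makes the right side $O(d^{-c})$ for small $\varepsilon$. Otherwise $a$ maximizes $h_a-a$ on $J$, and strict (A3) does the same.

**Proof of (b).** If $Y$ is $Z$ or one of the sets $Z_t$, then for all $x,\delta>0$,
$$\operatorname{Leb}\{y\in[-L,L]:\operatorname{dist}(xe^y,Y)\le\delta\}\lesssim\delta.\tag{8}$$
Indeed, for small $\delta$ only points of $Y$ of order $x$ contribute. There are $O(x)$ of them, and each contributes $O(\delta/x)$.

By (8), a given $t\ge t_0$ meets the requirements on a set of $v$ of measure $O(\prod_{k\in A}H_k^{-1})$. A union bound excludes all $t\le d^{-c}\prod_{k\in A}H_k$ outside a set of measure $O(d^{-c})$. If (A2) fails and $c$ is small, this finishes the proof.

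Suppose that (A3) fails for $J$. We may delete from $J$ all $k$ with $h_k=0$; the failure persists, and at least two elements remain. For small $c$, the times not yet excluded therefore satisfy $t\ge\max_{k\in J}H_k$. If such a time meets the requirements, then $\operatorname{dist}(M_t\omega_k,Z)\lesssim1/H_k$ for all $k\in J$.

Let $a$ maximize $h_a-a$ on $J$, and let $z\in Z$ be nearest to $M_t\omega_a$. Then $z\lesssim U_a$. For $k\in J\setminus\{a\}$,
$$\operatorname{dist}(z\omega_k/\omega_a,Z)\lesssim\frac1{H_k}+\frac{d^{(a-k)/2}}{H_a}\lesssim\frac1{H_k}.$$
Fix $z$ and $v_a$, apply (8) in the other coordinates, and sum over the $O(U_a)$ choices of $z$. The measure of this event is $O(U_a\prod_{k\in J\setminus\{a\}}H_k^{-1})=O(d^{-c})$. ∎

## Appendix D. Final proofs

### D.1 Proof of Theorem 4.4

**The set $\mathcal D$.** Fix rational parameters $(\ell,(h_k))$, and let $\mathcal B$ be the random set of dimensions at which the conclusion of Proposition C.1 fails. Then $\mathbb E\sum_{d\in\mathcal B}1/d<\infty$, so the sum is finite almost surely.

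Enumerate the rational parameters. Remove finitely many elements from the $i$-th set so that its reciprocal sum is at most $2^{-i}$. The union of the resulting sets has a finite reciprocal sum, and hence density zero. Let $\mathcal D$ be its complement. For each rational parameter, the conclusion of Proposition C.1 now holds for all large $d\in\mathcal D$.

We also discard the null event that $\zeta_0a_0$ is a root of some $\psi_t$. Since $\mu_0\to\zeta_0a_0$, the quantity $\mathcal R_t$ then stays bounded away from zero for each fixed $t$.

**Upper bound.** Let $(\ell,\rho)$ be admissible and let $\varepsilon>0$. Choose a rational $\ell'\in(\ell,\ell+\varepsilon)$ with the same integer part and with $\ell'<\gamma$. The numbers $h_k(\ell,\rho)$ satisfy (A2) and (A3) strictly at $\ell'$, and so do slightly larger rationals.

Proposition C.1(a) and (5) give a time $t$ with $\mathcal R_t\lesssim d^{-\rho+2\varepsilon}$. If $A_q$ is empty, any $t\asymp d^{\ell'/2}$ works. Theorem 4.1 transfers the bound to $\mathcal E_t$.

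**Lower bound.** The pair $\rho=\min\{\gamma,1/2\}$, $\ell=\rho/(2\tau)$ is admissible, with $q=0$ and $h_0=0$. Thus
$$\rho^\star\ge\min\{\gamma,1/2\}.\tag{9}$$
Fix $\rho>\rho^\star$. The inequality of arithmetic and geometric means gives $V(d^{-\gamma'})\gtrsim d^{\max\{0,\gamma'-1/2\}-\gamma}$. By (9), we can choose $\gamma'<\gamma$ with $V(d^{-\gamma'})\ge d^{-\rho}$. By Theorem 4.1, it suffices to show that $\mathcal R_t>d^{-\rho}$ for all $t\le d^{\gamma'/2}$ and all large $d\in\mathcal D$.

Suppose that this fails along a sequence $t=t_d$. Then $t_d\to\infty$. Pass to a subsequence on which $2\ln t_d/\ln d\to\ell_0\in[0,\gamma']$, and let $q=\lfloor\ell_0\rfloor$. The exponent of $V(d^{-\ell})$ is continuous in $\ell$, and $\psi_t(\mu_{q+1})\to1$. Therefore
$$\rho\le\min\{s(q+1),\ \gamma-q,\ \gamma+q+1-2\ell_0\}.$$

Take $\rho'\in(\rho^\star,\rho)$ and a rational $\ell\in(\ell_0,\min\{q+1,\gamma\})$ with $2(\ell-\ell_0)<\rho-\rho'$. The pair $(\ell,\rho')$ satisfies (A1) but is not admissible. So $h_k=h_k(\ell,\rho')$ violates (A2) or (A3).

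Eventually $t_0\le t\le d^{\ell/2}$, and $D_t(\mu_k)\to1$ for $k\in A_q$. From (4) and $\mathcal R_t\le d^{-\rho}$ we get
$$\delta_{t,k}^2\lesssim d^{-\rho+sk+2\tau(\ell-k)},\qquad k\in A_q.$$
Since $\rho>\rho'$, eventually $\delta_{t,k}\le d^{-h_k/2}$ whenever $h_k>0$. Lower the positive $h_k$ slightly to rationals, keeping the violation. This contradicts Proposition C.1(b). ∎

### D.2 Proof of Theorem 3.2

By (A1), $\rho^\star\le\max_q\min\{\gamma-q,s(q+1)\}=\rho_{\rm mm}$. Moreover, $\rho^\star$ is nondecreasing in $\gamma$ and $\rho_{\rm mm}$ is continuous. A gap between them at one $\gamma$ therefore persists on an interval to its left. By Theorem 4.4, it remains to decide when $\rho^\star=\rho_{\rm mm}$ for all $\gamma$.

Put
$$g_i=s-\tau+i(s-2\tau),\qquad\Sigma_m=\sum_{i=0}^{m-1}g_i=\frac{m(m+1)}2s-m^2\tau.$$
At $\ell=p+1/2$ and $\rho=s(p+1)$, we have $h_{p-i}=(g_i)_+$. For Nesterov's method, $s\le s^\star(\tau)$ is equivalent to
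$$\Sigma_m\le m+\tfrac12\quad\text{for all }m\ge1.\tag{10}$$

**Sufficiency.** Let $\tau<s\le s^\star(\tau)$. If $\gamma\le1/2$, use (9). Otherwise $\ell=p+1/2<\gamma$, the pair $(\ell,\rho_{\rm mm})$ satisfies (A1), and $h_{p-i}\le(g_i)_+$.

For the $\nu$-method, $s\le\tau+1/2<2\tau$, so every $g_i\le1/2$. This gives (10). It also gives (A2), since $(p+1)/2\le\ell$.

As $g_0>0$ and $g_i$ is affine in $i$, (10) implies, for either method,
$$\sum_{i<m}(g_i)_+=\max_{1\le m'\le m}\Sigma_{m'}\le m+\tfrac12.$$
Choosing $a=\min J=p-m$ proves (A3). For Nesterov's method the same bound proves (A2), because $|A_p|\le p$.

**Necessity.** Suppose that $\rho^\star=\rho_{\rm mm}$ at every $\gamma=p(s+1)+s$. By (A1), admissible pairs with $\rho\to\rho_{\rm mm}=s(p+1)$ eventually have $q=p$, and they satisfy $\limsup\ell\le p+1/2$. With $q$ fixed, conditions (A2) and (A3) are closed and are preserved when $\ell$ increases. Hence they hold at $\ell=p+1/2$ with $h_{p-i}=(g_i)_+$.

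For the $\nu$-method, (A2) at $p=0$ gives $s-\tau\le1/2$.

For Nesterov's method, (A2) at $p=1$ gives $g_0=\Sigma_1\le3/2$. Suppose that $m\ge2$ is the first index violating (10). Then $g_{m-1}=\Sigma_m-\Sigma_{m-1}>1$, so the slope $s-2\tau$ exceeds $-1/2$. It follows that $g_0,\dots,g_m$ are positive and that $g_i+i$ is increasing.

Take $p=2m+1$ and $J=A_p=\{p-m,\dots,p\}$. The best choice in (A3) is $a=p-m$, and it gives $\Sigma_m\le m+1/2$. This contradiction proves (10).

Finally, the $m$-th term in (1) equals $2\tau-(2\tau-2-1/m)/(m+1)$. It is at most the next term exactly when $\tau\ge1+1/m$. This gives the description of $s^\star$ stated after the theorem. ∎

### D.3 Proof of Proposition 4.5

For $p\ge0$, put $t(p,d)=\lceil d^{(2p+1)/4}\rceil$. Let $\mathcal O_{p,N}$ be the set of $\zeta$ for which some $d\ge N$ satisfies $t(p,d)\ge t_0$ and
$$\delta_{t(p,d),k}<e^{-d}\quad\text{for all }k\le p.$$
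This set is open, because each $\mu_k$ is continuous in the product topology.

It is also dense. Start from any $\zeta$ whose first $p+1$ coordinates are interior points, and let $d$ be large. The set $Z_t$ has bounded gaps, and $M_t\omega_k\gtrsim d^{1/4}$ for $t=t(p,d)$ and $k\le p$. A change of $O(d^{-1/4})$ in each $d^k\mu_k$ therefore makes all these distances zero. By Lemma A.1, this change is achieved by moving $\zeta_0,\dots,\zeta_p$ by $O(d^{-1/4})$.

By Baire's theorem, $\bigcap_{p,N}\mathcal O_{p,N}$ is a dense $G_\delta$ set. For $\zeta$ in this set and $\gamma>1/2$, formula (5) with $\ell=p+1/2$ gives $\mathcal R_t\asymp d^{-\rho_{\rm mm}}$ along an infinite sequence of dimensions. For $\gamma\le1/2$, the choice $\ell=\gamma/(2\tau)$ gives this rate for every kernel. Theorem 4.1 completes the proof. ∎
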